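# A Short Proof for Tracking the Best Quantizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—György, Linder, and Lugosi showed that an efficient zero-delay code can perform, on every bounded sequence, almost as well as the best scalar quantizer that may be changed a given number of times. A short proof of their theorem is given, with the same constants and the same complexity. The encoder takes a random walk in one weighted graph that grows with time, and the tracking bound follows because no path has probability greater than one. The argument also proves their theorem on tracking the best path. A second scheme needs no graph: it keeps one weight per grid point and uses quantiles of these weights as its codebook. Its constants are larger, but it attains in linear time the redundancy rate for which the original scheme needs quadratic time.**

***Index Terms*—Individual sequences, scalar quantization, sequential prediction, systematic sampling, tracking, zero-delay coding.**

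## I. Introduction

This paper concerns lossy coding of a deterministic sequence whose behavior may change over time. In a zero-delay code of rate $R=\log M$, the encoder reads $x_i\in[0,1]$ and sends one of $M$ channel symbols, and the decoder immediately outputs a reproduction $\hat x_i$. Both may use their own past inputs, and the encoder may randomize. The distortion redundancy is the excess of the expected distortion per symbol over that of the best code in a reference class.

The problem was introduced by Linder and Lugosi [1]. For the class of $M$-level scalar quantizers, Weissman and Merhav [2] obtained redundancy $O(n^{-1/3}\log n)$ on sequences of length $n$, and their scheme was made efficient in [3]. György, Linder, and Lugosi [4] then allowed the reference code to change its quantizer $m$ times. Their main result [4, Theorem 5] is an explicit redundancy bound for this class, together with an efficient implementation.

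The proof in [4] works with two algorithms. The regret is bounded, through three lemmas, for the fixed-share algorithm of Herbster and Warmuth [5], which keeps a weight for every quantizer. An induction expands these weights over restart times. This shows that fixed share is equivalent to a second algorithm, which draws a restart time and then draws a quantizer by weight pushing [6].

Shorter treatments of some of these steps are known. Fixed share can be analyzed through a prior on expert sequences (Vovk [7]), through a one-step inequality (Cesa-Bianchi *et al.* [8]), or through its regret on intervals (Adamskiy *et al.* [9]). Mixtures over restart times go back to Willems [10]. They were developed into general reductions in [11], [12], and Koolen and de Rooij [13] describe switching strategies by hidden Markov models. When applied to quantizers, these methods have two layers: a tracking algorithm, and a sampler for the base class that must be connected to it.

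In Section II, we use a single layer. A restart is an edge of the graph, so the pass that samples a path also handles the restarts. The regret bound is read off the weight of one path of that same graph. No per-expert weights, expansion over restart times, or equivalence of algorithms is needed. In Section III, we deduce the theorem of [4] in full. The ingredients of these two sections are known. The paths have the same distribution as in [4], the interval argument is closest to [9], the block code is that of [2], and the grids and the codebook graph come from [3], [4]. The simplification lies in using one object for both the analysis and the computation. The only external tool needed for the quantization theorem is Hoeffding's lemma.

Section IV is not needed for that proof. It shows that, if only the order of the redundancy matters, the graph and the exponentially large expert class can be dropped altogether. The resulting scheme runs in linear time, which answers, for ordinary scalar quantizers, a question in [4, Sec. VII].

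Throughout, an arithmetic operation, an evaluation of the exponential or of the distortion function, and a draw of a uniform random number each count as one step.

## II. Tracking the Best Path in a Directed Graph

Let $G$ be a directed acyclic graph with edge set $\mathcal E$; parallel edges are allowed. Let $\mathcal R$ be the set of paths from a vertex $s$ to a vertex $u\ne s$, and let $N=|\mathcal R|\ge1$. Vertices and edges on no such path are discarded. In round $t=1,\dots,T$, a predictor draws a path $\hat r_t\in\mathcal R$ and then learns the real edge costs $\delta_t(e)$. The loss of a path is $\ell_t(r)=\sum_{e\in r}\delta_t(e)$. We write $\mathbb E_t$ for expectation over the draw in round $t$, given the past and $\delta_t$.

Fix $\eta>0$, $0<\alpha<1$, and an integer $0\le m<T$, and put

$$\Gamma(N)=\ln\frac{N^{m+1}}{\alpha^m(1-\alpha)^{T-m-1}}.$$

The predictor maintains a graph $H$ with positive edge weights $w(e)$. It consists of a root $o$ and some disjoint copies of $G$, with an *entry edge* from $o$ to the vertex $s$ of each copy. A *route* is a path from $o$ to the vertex $u$ of some copy. The weight of a path is the product of its edge weights.

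Routes are sampled in the usual way [6]. Set $Z=1$ at each copy of $u$, and compute in reverse topological order

$$Z(v)=\sum_{e:\,v\to v'}w(e)Z(v').\tag{1}$$

Then $Z(o)$ is the total weight of all routes. Walk from $o$, leaving $v$ by the edge $e:v\to v'$ with probability $w(e)Z(v')/Z(v)$. These probabilities telescope, so each route is drawn with probability equal to its weight divided by $Z(o)$. The time needed is linear in the size of $H$.

> **Algorithm 1.** Start with $H$ consisting of $o$ alone. Let $\alpha_1=1$ and $\alpha_t=\alpha$ for $t\ge2$. In round $t$:
>
> 1. Multiply the weights of the existing entry edges by $1-\alpha$. Add a copy of $G$ with unit weights and an entry edge of weight $\alpha_t/N$.
> 2. Draw a route, and let $\hat r_t$ be the corresponding path of $G$.
> 3. Multiply the weight of every copy of each $e\in\mathcal E$ by $\exp(-\eta\delta_t(e))$. Compute the new total weight $W_t$ of all routes, and divide the weights of the entry edges by $W_t$.

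*Theorem 1:* Algorithm 1 runs in $O(T^2|\mathcal E|)$ time. For every sequence $r_1,\dots,r_T\in\mathcal R$ with at most $m$ changes,

$$\sum_{t=1}^T\bigl(-\ln W_t-\eta\ell_t(r_t)\bigr)\le\Gamma(N).\tag{2}$$

If all path losses lie in $[0,B]$, then

$$\sum_{t=1}^T\bigl(\mathbb E_t\ell_t(\hat r_t)-\ell_t(r_t)\bigr)\le\frac{\Gamma(N)}{\eta}+\frac{T\eta B^2}{8}.\tag{3}$$

*Proof:* In round $t$, the graph $H$ has $t(|\mathcal E|+1)$ edges, which gives the running time.

The total weight of the routes is one after steps 1 and 3. Fix $r\in\mathcal R$ and $a\le b$, and consider the route that follows $r$ in the copy added in round $a$. Its weight at the end of round $b$ is

$$\frac{\alpha_a}{N}(1-\alpha)^{b-a}\prod_{t=a}^b\frac{\exp(-\eta\ell_t(r))}{W_t}\le1.$$

Split $\{1,\dots,T\}$ into exactly $m+1$ intervals on which $r_t$ is constant. Multiplying the corresponding inequalities and taking logarithms gives (2).

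Hoeffding's lemma [14] states that $\ln\mathbb E\exp(-\eta X)\le-\eta\mathbb EX+\eta^2B^2/8$ for any random variable $X\in[0,B]$. Since $W_t=\mathbb E_t\exp(-\eta\ell_t(\hat r_t))$, (3) follows from (2). □

*Remarks:*

i) For adapted variables $X_t\in[0,B]$, the Hoeffding–Azuma inequality [14] bounds $\sum_{t\le T}(X_t-\mathbb E_tX_t)$ by $B\sqrt{T\ln(1/\epsilon)/2}$ with probability at least $1-\epsilon$. With this term added, (3) therefore holds for the realized losses with that probability. If $\alpha=m/(T-1)\in(0,1)$, then $\ln(1+x)\le x$ gives

$$\Gamma(N)\le(m+1)\ln N+m\ln\frac{T-1}{m}+m.$$

For $\eta=\sqrt{8\Gamma(N)/(TB^2)}$, the right-hand side of (3) equals $B\sqrt{T\Gamma(N)/2}$. This proves all of [4, Theorem 4]. Taking $G$ to be $N$ parallel edges gives the bounds of [4, Theorem 1].

ii) Summing over the copies shows that the distribution $p_t$ of $\hat r_t$ obeys the fixed-share recursion

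$$p_1(r)=\frac1N,\qquad p_{t+1}(r)=(1-\alpha)\frac{p_t(r)\exp(-\eta\ell_t(r))}{W_t}+\frac\alpha N.\tag{4}$$

We use this only in Section IV.

## III. Online Scalar Quantization

Let $\rho:[0,1]\to[0,1]$ be nondecreasing and Lipschitz with constant $c_\rho$. The nearest neighbor quantizer with finite codebook $C\subset[0,1]$ has distortion

$$d(x,C)=\rho\Bigl(\min_{z\in C}|x-z|\Bigr).$$

Let $D^*_{m,n}(x^n)$ be the minimum of $\frac1n\sum_{i=1}^n d(x_i,C_i)$ over all sequences $C_1,\dots,C_n$ of $M$-point codebooks with at most $m$ changes. The redundancy of a code on $x^n$ is

$$\Delta(x^n)=\mathbb E\left[\frac1n\sum_{i=1}^n\rho(|x_i-\hat x_i|)\right]-D^*_{m,n}(x^n).$$

The following is [4, Theorem 5].

*Theorem 2:* Let $m,n,l,K,M$ be positive integers with $2\le M\le K$, and put $h=\lceil\log\binom KM/\log M\rceil$. Suppose that $l\ge h$, $l$ divides $n$, and $n/l>m$. For any $0<\alpha<1$ and $\eta>0$, there is a zero-delay code of rate $\log M$ such that, for all $x^n\in[0,1]^n$,

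$$\Delta(x^n)\le\frac{h\rho(1/2)}{l}+\frac1{\eta n}\ln\frac{\binom KM^{m+1}}{\alpha^m(1-\alpha)^{n/l-m-1}}+\frac{\eta l}{8}+\frac{c_\rho}{K}+\frac{m(l-1)}{n}.\tag{5}$$

The code runs in $O(MK^2n^2/l^2)+O(K^3n/l)+O(n)$ time.

*Proof:* Split the time indices into $T=n/l$ consecutive blocks $I_1,\dots,I_T$ of length $l$. Let $C^{(K)}=\{(2k-1)/(2K):1\le k\le K\}$.

*The block code.* Before block $t$, the encoder chooses an $M$-point set $\hat C_t\subset C^{(K)}$. It sends the index of this set in the first $h$ symbols of the block, during which the decoder outputs $1/2$ and incurs distortion at most $\rho(1/2)$ per symbol. Each remaining source symbol of the block is quantized to a nearest point of $\hat C_t$.

Take codebooks attaining $D^*_{m,n}(x^n)$. Round their points to $C^{(K)}$, and restore their size to $M$ by adding grid points according to a fixed rule. This costs at most $c_\rho/(2K)$ per symbol. Let $S_t$ be the rounded codebook in use at the start of block $t$. The sequence $S_1,\dots,S_T$ has at most $m$ changes, and using $S_t$ throughout block $t$ affects at most $m(l-1)$ symbols in all. Hence

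$$\Delta(x^n)\le\frac{h\rho(1/2)}{l}+\frac{c_\rho}{2K}+\frac{m(l-1)}{n}+\frac1n\,\mathbb E\sum_{t=1}^T\sum_{i\in I_t}\bigl(d(x_i,\hat C_t)-d(x_i,S_t)\bigr).\tag{6}$$

*The choice of codebooks.* Let $G$ have the vertices $s=(0,-1)$, $u=(M+1,2)$, and $(j,z)$ for $1\le j\le M$ and $z\in C^{(K)}$. Join $(j-1,y)$ to $(j,z)$ whenever $y<z$. The paths from $s$ to $u$ correspond to the $M$-point subsets of $C^{(K)}$, so $N=\binom KM$.

Let $\bar x_i$ be a point of $C^{(2K)}$ nearest to $x_i$. In round $t$, give each edge from $(j-1,y)$ to $(j,z)$ the cost

$$\delta_t(y,z)=\sum_{i\in I_t:\ y<\bar x_i\le z}\rho\bigl(\min\{\bar x_i-y,\ z-\bar x_i\}\bigr).$$

The dummy points $-1$ and $2$ are never closer to $\bar x_i$ than a code point is. Thus the path of a codebook $C$ has loss $\ell_t(C)=\sum_{i\in I_t}d(\bar x_i,C)\in[0,l]$.

Choose $\hat C_t$ by Algorithm 1. For every $C$ we have $|d(x_i,C)-d(\bar x_i,C)|\le c_\rho/(4K)$. By (3) with $B=l$, the last term of (6) is therefore at most

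$$\frac{c_\rho}{2K}+\frac{\Gamma(N)}{\eta n}+\frac{\eta l}{8},$$

which proves (5).

*Complexity.* Since $|\mathcal E|=O(MK^2)$, Algorithm 1 takes $O(MK^2T^2)$ steps. The histogram of the $\bar x_i$ in a block takes $O(l+K)$ steps, and it yields each of the $O(K^2)$ distinct costs in $O(K)$ steps.

The block code itself takes $O(MK+KT+n)$ steps. Indeed, the set with grid positions $0\le k_1<\dots<k_M<K$ can be given the index $\sum_j\binom{k_j}{j}$, which is computed and inverted in $O(K)$ steps from a table of $O(MK)$ binomial coefficients. All cell boundaries are multiples of $1/(2K)$, so a table with $2K$ entries, rebuilt once per block, quantizes each symbol in constant time. □

## IV. Online Scalar Quantization Without a Graph

We now take the $K$ grid points themselves as the experts, and turn a distribution $p$ on $C^{(K)}$ into a codebook as follows. Split $[0,M)$ into consecutive half-open intervals of lengths $Mp(z)$, one for each grid point $z$, in increasing order of $z$. Draw $U$ uniformly from $[0,1)$, and let $Y_j$ be the grid point whose interval contains $U+j-1$. We call $\{Y_1,\dots,Y_M\}$ the *quantile codebook* of $p$.

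This rounding is Madow's systematic sampling [15]. Fotakis, Piliouras, and Skoulakis [16] applied exponential weights to fractional placements of centers in a general metric space, where their rounding loses a multiplicative factor. The next lemma shows that nothing is lost on the line. It is a randomized form of the known integrality of the $k$-median relaxation on a line; see, e.g., [17].

*Lemma 1:* Given $p$ and $x\in[0,1]$, let $\theta$ be the least radius such that $p(\{z:|x-z|\le\theta\})\ge1/M$, and put

$$g(z)=\max\{\rho(\theta)-\rho(|x-z|),\,0\},\qquad \bar g=\sum_zp(z)g(z).$$

Then, for every nonempty $S\subset C^{(K)}$,

$$\mathbb E\,d(x,\{Y_1,\dots,Y_M\})=\rho(\theta)-M\bar g,\qquad d(x,S)\ge\rho(\theta)-\sum_{z\in S}g(z).$$

In particular, $M\bar g\le1$.

*Proof:* The inequality for $S$ follows by keeping only the term of a point of $S$ nearest to $x$.

The intervals of the grid points with $|x-z|\le\theta$ form one half-open interval of length at least one, so at least one $Y_j$ is such a point. The intervals of the points with $|x-z|<\theta$ form one interval of length less than one, so at most one index $j$ has $|x-Y_j|<\theta$. If there is such a $j$, then $Y_j$ is the nearest code point and $g$ vanishes at all the others. If there is none, then the nearest code point is at distance $\theta$ and every $g(Y_j)$ vanishes. In both cases,

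$$d(x,\{Y_1,\dots,Y_M\})=\rho(\theta)-\sum_{j=1}^Mg(Y_j).$$

The expected number of $j$ with $Y_j=z$ is $Mp(z)$, which gives the equality. Since distortion is nonnegative, $M\bar g\le\rho(\theta)\le1$. □

> **Algorithm 2.** Fix $0<\lambda\le1$, and let $p_1$ be uniform on $C^{(K)}$. In block $t$:
>
> 1. Let $\hat C_t$ be a quantile codebook of $p_t$, completed to $M$ distinct grid points if necessary.
> 2. At the end of the block, independently draw $i_t$ uniformly from $I_t$. Let $g_t$ and $\bar g_t$ be given by Lemma 1 for $p_t$ and $x_{i_t}$.
> 3. With $W_t=\sum_zp_t(z)\exp(\lambda g_t(z))$, set
> $$p_{t+1}(z)=(1-\alpha)\frac{p_t(z)\exp(\lambda g_t(z))}{W_t}+\frac{\alpha}{K}.$$

*Theorem 3:* Under the assumptions of Theorem 2, let $T=n/l$. The block code with codebooks chosen by Algorithm 2 satisfies, for all $x^n\in[0,1]^n$,

$$\Delta(x^n)\le\frac{h\rho(1/2)}{l}+\frac{M\Gamma(K)}{\lambda T}+\lambda+\frac{c_\rho}{2K}+\frac{m(l-1)}{n}.\tag{7}$$

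It runs in $O(MK+Kn/l+n)$ time.

*Remarks:*

i) Fix $M$ and $\rho$, and let $n/m$ be large. Take $l$, $K$, and $1/\lambda$ of order $(n/m)^{1/3}$, and let $\alpha=m/(T-1)$. Then $\Gamma(K)=O(m\log(n/m))$, so the redundancy is $O((m/n)^{1/3}\log(n/m))$ and the running time is $O(n)$. The scheme of [4] needs quadratic time for this rate. For fixed $m$, the linear-time schemes of [4] and [12] have redundancies of order $n^{-1/6}$ and $n^{-1/4}$, respectively, up to logarithmic factors.

ii) The bound (7) does not imply (5). For $K>M$, optimizing the learning rates gives the term $2\sqrt{M\Gamma(K)/T}$ in place of $\sqrt{\Gamma(N)/(2T)}$, which is larger by a factor of at most $\sqrt{8M}$. The exact constants of [4] are those proved in Section III.

*Proof of Theorem 3:* The index $i_t$ is independent of $p_t$ and $\hat C_t$, and adding code points cannot increase distortion. By Lemma 1, the last term of (6) is therefore at most

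$$\frac1T\,\mathbb E\sum_{t=1}^T\Bigl(\sum_{z\in S_t}g_t(z)-M\bar g_t\Bigr)=\frac1T\,\mathbb E\sum_{j=1}^M\sum_{t=1}^T\bigl(g_t(z_{t,j})-\bar g_t\bigr),\tag{8}$$

where $z_{t,j}$ is the $j$th smallest point of $S_t$. For each $j$, this sequence of points has at most $m$ changes.

Step 3 is the recursion (4) for $K$ parallel edges with costs $-g_t$ and $\eta=\lambda$, so (2) applies to every realization. Since $0\le g_t\le1$ and $\exp(v)\le1+v+v^2$ on $[0,1]$, we have $\ln W_t\le W_t-1\le(\lambda+\lambda^2)\bar g_t$. Thus

$$\sum_{t=1}^T\bigl(g_t(z_{t,j})-\bar g_t\bigr)\le\frac{\Gamma(K)}{\lambda}+\lambda\sum_{t=1}^T\bar g_t.$$

Summing over $j$ and using $M\bar g_t\le1$ bounds (8) by $M\Gamma(K)/(\lambda T)+\lambda$. This proves (7).

The quantile codebook is found by scanning the grid from left to right, and $\theta$ by scanning outward from $x_{i_t}$. Algorithm 2 therefore adds $O(K)$ steps per block to the $O(MK+KT+n)$ steps of the block code. □

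## V. Conclusion

Treating restarts as edges lets one weighted graph serve as both the implementation and the proof of the tracking theorems of [4] for paths and for scalar quantizers. If larger constants are acceptable, tracking a quantizer reduces further to tracking $M$ grid points with one probability vector, and linear time suffices. We do not know whether the latter reduction extends to the multiple description and multiresolution quantizers studied in [4].
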